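\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\W}{\mathcal W_2}
\newcommand{\z}{\mathbf z}
\newcommand{\cW}{c_{\mathrm W}}
\newcommand{\cL}{c_{\mathrm{Lip}}}
\newcommand{\cI}{c_{\mathrm I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

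\begin{center}
\Large\bf The Limit of Acceleration in Langevin Sampling:\\ An Exact Minimax Theorem for Large Deviations
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Langevin samplers can be modified by adding momentum, higher-order variables, memory or non-reversible drifts, and large deviations of the empirical measure $\pi_t$ give a way to rank them. We determine the best that any such modification with constant coefficients can achieve. For $m$-strongly log-concave targets $\mu$ and samplers that move at unit mean-square speed per coordinate, the optimal dimension-free constant in $\PP(\W(\pi_t,\mu)\ge\eps)\le e^{-ct\eps^2+o(t)}$ is exactly $c=(m/3)^{3/2}$. It is attained by the underdamped Langevin dynamics with friction $2\sqrt{m/3}$, and by no other coordinatewise sampler of any order. Gaussian targets give the wrong answer to this question: a third-order dynamics attains the larger constant $m^{3/2}/4$ on all of them. The proof combines convex duality, a Wiener--Hopf equation and Kingman's inequality for regenerative phenomena.
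\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We consider the problem of sampling from
\begin{equation}
\mu(d\theta)\propto e^{-U(\theta)}d\theta,\qquad \theta\in\R^d,
\end{equation}
where $U$ is $m$-strongly convex. Posteriors in Bayesian linear and logistic regression with a Gaussian prior are of this type. The basic sampler is the \emph{overdamped Langevin dynamics} $d\theta_t=-\nabla U(\theta_t)dt+\sqrt2\,dW_t$, and many variants have been designed to improve on it.

Ma, Chen and Fox \cite{MCF} wrote these variants in a common form. We work with its constant-coefficient case. Add any number $n$ of auxiliary variables $r\in\R^n$, and put $\z=(\theta,r)$ and $H(\z)=U(\theta)+\frac12|r|^2$. The \emph{generalized Langevin dynamics} is
\begin{equation}\label{eq:GLD}
d\z_t=-\A\nabla H(\z_t)\,dt+\sqrt{2\D}\,d\mathbf W_t,\qquad \A=\D+\Q,
\end{equation}
where $\D$ is symmetric positive semidefinite and $\Q$ is anti-symmetric. It preserves $\bar\mu=\mu\otimes\mathcal N(0,I_n)$. The following are examples.
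\begin{itemize}
\item[(1)] The \emph{underdamped Langevin dynamics} with friction $\gamma>0$:
\begin{equation}\label{eq:UD}
d\theta_t=r_t\,dt,\qquad dr_t=-\nabla U(\theta_t)\,dt-\gamma r_t\,dt+\sqrt{2\gamma}\,dW_t .
\end{equation}
\item[(2)] The \emph{high-order Langevin dynamics} of \cite{Mou}, with $\alpha,\gamma>0$, and its longer versions:
\begin{equation}\label{eq:HO}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\alpha r_t\,dt+\sqrt{2\alpha}\,dW_t .
\end{cases}
\end{equation}
\item[(3)] Langevin equations with a memory kernel that has a finite Markovian representation, such as colored-noise thermostats \cite{CBP}.
\item[(4)] Any of these with a mass matrix, a friction matrix, a magnetic force, or an anti-symmetric drift $J\nabla U$ in the position equation.
\end{itemize}

A Monte Carlo estimate is an integral against the empirical measure
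\[
\pi_t=\frac1t\int_0^t\delta_{\theta_s}\,ds .
\]
Large deviations theory describes the probability that $\pi_t$ is close to a wrong measure $\nu$ as $e^{-tI(\nu)+o(t)}$, so a larger rate function $I$ means a more reliable sampler. This criterion was used for parallel tempering in \cite{DLPD} and for non-reversible drifts in \cite{RBS}. Building on \cite{FS}, Yao, Ali, Tao and Zhu \cite{YATZ} applied it to the whole family of \cite{MCF}, and their paper is our starting point. They compared \eqref{eq:UD} and \eqref{eq:HO} with the overdamped dynamics at measures that perturb only the last auxiliary variable, and left open how to compare on all probability measures.

Their framework raises a more basic question. \emph{Which dynamics of the form \eqref{eq:GLD} has the best large deviations, and how good are they?} Multiplying $\A$ by a constant only changes the clock, so we fix the speed at which the position moves. We then measure the rate function, at all $\nu$ at once, against the squared Wasserstein distance $\W^2(\nu,\mu)$, as in the transportation-information inequalities of \cite{GLWY}.

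The closest earlier results are of three kinds. First, \eqref{eq:UD} converges at a rate of order $\sqrt m$ in $L^2$ \cite{CLW} and in entropy \cite{Lu}. Li and Lu \cite{LL1,LL2} proved space-time log-Sobolev and HWI inequalities for controlled kinetic equations, and Bernstein bounds for bounded time averages appear in \cite{BRB}. Second, Eberle and L\"orler \cite{EL} showed that lifts improve the $L^2$ relaxation time by at most a square root, up to a constant factor, and \cite{BLW} extended this to memory kernels. These results do not decide whether higher order is better than second order. Third, discrete-time optimization has exact oracle lower bounds \cite{DT}, optimal rates among those certified by integral quadratic constraints \cite{LS,SE}, and estimates of the $L^2$ gain of momentum methods \cite{Gur}. We are not aware of an exact minimax theorem over the family \eqref{eq:GLD} for non-Gaussian targets.

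Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:main} we show that the minimax error exponent is $(m/3)^{3/2}$ (Theorem~\ref{thm:minimax}). We find the exact worst-case exponent of \eqref{eq:UD} at every friction, with a concentration inequality valid at all times (Theorem~\ref{thm:UD}). The main work is the converse: one fixed convex perturbation of a Gaussian, suitably oriented, defeats every dynamics of every order (Theorem~\ref{thm:hard}). The optimal coordinatewise sampler is unique (Theorem~\ref{thm:unique}).
\item In Section~\ref{sec:comp} we return to the comparisons of \cite{YATZ}. Their pointwise inequality for \eqref{eq:UD} does not extend to all measures for any friction (Proposition~\ref{prop:pointwise}), whereas the worst-case exponents can be compared exactly. A tuned version of \eqref{eq:HO} beats \eqref{eq:UD} over Gaussian targets, yet its worst-case exponent over all targets is zero (Proposition~\ref{prop:HO}).
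\end{itemize}

Section~\ref{sec:conclude} discusses the scope of the results. Appendix~\ref{app:not} lists notations and the standard facts we use, Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:lemmas} contains two auxiliary lemmas.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:main}

\subsection{Preliminary}

Fix $m>0$. The dynamics always starts from $\bar\mu$.

\begin{assumption}[Strong convexity]
$U\in C^\infty(\R^d)$ satisfies $\nabla^2U\succeq mI_d$, and each of its derivatives of order at least two is bounded. The class of such $U$ is denoted by $\mathcal U_d$.
\end{assumption}

The upper bounds on the derivatives are not uniform over $\mathcal U_d$ and enter none of our constants.

\begin{assumption}[Unit speed]\label{ass:speed}
$\D_{\theta\theta}=0$ and $m\|\Q_{\theta\theta}\|^2+\|\Q_{\theta r}\|^2\le d$, where $\|\cdot\|$ is the Frobenius norm. The class of such matrices $\A$, for all $n\ge0$, is denoted by $\mathfrak A_d$.
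\end{assumption}

The first condition says that the position has a velocity. The second says that $\EE|\dot\theta_t|^2\le d$ for the target $\mathcal N(0,I_d/m)$. When $\Q_{\theta\theta}=0$, this mean-square speed is the same for all targets. Both \eqref{eq:UD} and \eqref{eq:HO} satisfy the assumption with equality.

A \emph{coordinatewise sampler} is a matrix $A\in\mathfrak A_1$, used in dimension $d$ as $\A=A\otimes I_d$. This covers examples (1) and (2), and example (3) with a scalar kernel.

We define the rate function of the position by
\begin{equation}\label{eq:I}
I(\nu)=\sup_{F\in C_b(\R^d)}\Big\{\nu(F)-\limsup_{t\to\infty}\frac1t\log\EE e^{t\pi_t(F)}\Big\}.
\end{equation}
Whenever $\pi_t$ satisfies a large deviation principle with a good convex rate function, such as the contraction of a Donsker--Varadhan functional to the $\theta$-marginal, that function equals $I$ \cite[Theorem~4.5.10]{DZ}. Our proofs use only \eqref{eq:I}.

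\begin{definition}[Error exponents]
The exponents $\cW(\A,U)$, $\cL(\A,U)$ and $\cI(\A,U)$ are the suprema of the $c\ge0$ for which, respectively,
\begin{align}
&\limsup_{t\to\infty}\tfrac1t\log\PP\big(\W(\pi_t,\mu)\ge\eps\big)\le-c\,\eps^2&&\text{for all }\eps>0;\label{eq:cW}\\
&\PP\big(\pi_t(f)-\mu(f)\ge\eps\big)\le Ce^{-ct\eps^2}&&\text{for some $C$, all $t,\eps>0$ and all $1$-Lipschitz }f;\label{eq:cL}\\
&I(\nu)\ge c\,\W^2(\nu,\mu)&&\text{for all }\nu\in\mathcal P_2(\R^d).\label{eq:cI}
\end{align}
The \emph{worst-case exponent} of a coordinatewise sampler is $\underline c(A)=\inf_d\inf_{U\in\mathcal U_d}\cW(A\otimes I_d,U)$.
\end{definition}

We call the dynamics \emph{exponentially mixing} if, for some $C<\infty$, its transition kernel satisfies
\[
\beta(t):=\int\|P_t(\z,\cdot)-\bar\mu\|_{\rm TV}\,\bar\mu(d\z)\le Ce^{-t/C}.
\]
This holds under the hypoellipticity, controllability and Lyapunov conditions of \cite{FS,YATZ}. We need it only for upper bounds on $\cI$.

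\subsection{Main Results}

Put
\[
c_*=(m/3)^{3/2},\qquad \gamma_*=2\sqrt{m/3}.
\]

\begin{theorem}\label{thm:minimax}
We have
\[
\lim_{d\to\infty}\ \sup_{\A\in\mathfrak A_d}\ \inf_{U\in\mathcal U_d}\cW(\A,U)
=\lim_{d\to\infty}\ \sup_{\A\in\mathfrak A_d}\ \inf_{U\in\mathcal U_d}\cL(\A,U)=c_* .
\]
The underdamped Langevin dynamics with friction $\gamma_*$ has all three exponents at least $c_*$, for every $d$ and every $U\in\mathcal U_d$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:UD} and Theorem~\ref{thm:hard}(ii) below.
\end{proof}

\subsubsection{Underdamped Langevin dynamics}

Define
\begin{equation}
c_u(\gamma)=\begin{cases}\gamma m/4-\gamma^3/16,&\gamma^2\le2m,\\ m^2/(4\gamma),&\gamma^2\ge2m.\end{cases}
\end{equation}
Its unique maximum is $c_u(\gamma_*)=c_*$.

\begin{theorem}\label{thm:UD}
For every $\gamma>0$, $d\ge1$ and $U\in\mathcal U_d$, the dynamics \eqref{eq:UD} satisfies \eqref{eq:cW}, \eqref{eq:cL} and \eqref{eq:cI} with $c=c_u(\gamma)$ and $C=1$. For the targets $\mathcal N(0,I_d/m)$, the infimum over $d$ of each of the three exponents equals $c_u(\gamma)$.
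\end{theorem}

\begin{proof}
See Appendix~\ref{pf:UD}.
\end{proof}

The proof uses the second-variation inequality for $\W^2$ due to Lu \cite{Lu} and Li and Lu \cite[(1.26)]{LL2}, and a Feynman--Kac version of the forward--backward interpolation of \cite{LL1}. What is new in Theorem~\ref{thm:UD} is that these tools give the exact exponent, at all times and with no prefactor.

\subsubsection{Generalized Langevin dynamics}

\begin{theorem}\label{thm:hard}
For every $\delta>0$ there are integers $k\le d_0$ and a smooth convex function $\widetilde V$ on $\R^k$, with bounded derivatives of all orders at least two, such that the following hold.
\begin{itemize}
\item[(i)] For $U(\theta)=\frac m2|\theta|^2+\widetilde V(\theta)$ on $\R^k$, every coordinatewise sampler has $\cW,\cL\le c_*+\delta$.
\item[(ii)] For every $d\ge d_0$ and every $\A\in\mathfrak A_d$ there is a $d\times k$ matrix $E$ with $E^\top E=I_k$ such that $\cW,\cL\le c_*+\delta$ for $U(\theta)=\frac m2|\theta|^2+\widetilde V(E^\top\theta)$.
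\end{itemize}
In both cases $\cI\le c_*+\delta$ as well, if the dynamics is exponentially mixing for that target.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:hard}.
\end{proof}

The function $\widetilde V$ is chosen before the sampler. In (i), the order and the coefficients may therefore be tuned with full knowledge of the target. In (ii), they may depend on everything about the target except its orientation $E$, and in particular on its condition number.

\begin{theorem}\label{thm:unique}
Let $A$ be a coordinatewise sampler with $\underline c(A)\ge c_*$. Then, for every $d$ and every $U\in\mathcal U_d$, its position process has the same law as that of \eqref{eq:UD} with friction $\gamma_*$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:unique}.
\end{proof}

Here is the plan for these two theorems. A sampler affects the position only through its autocorrelation function on a Gaussian target, and large excursions of the position solve a deterministic control problem. If no convex potential admits a cheap excursion, a separation argument produces a L\'evy exponent $\psi$ that satisfies an inequality at almost every frequency. We integrate this inequality against a weight built from a Wiener--Hopf equation for $\psi$. By causality, everything about the sampler then cancels except its speed. The remaining estimate is Kingman's inequality $p(u+t)\ge p(u)p(t)$. Equality forces $p$ to be exponential, which identifies \eqref{eq:UD}.

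%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparisons}\label{sec:comp}

We begin with the underdamped and overdamped dynamics. For $d\nu=e^\upsilon d\bar\mu$ on $\R^{2d}$, the phase-space rate functions of \eqref{eq:UD} and of the overdamped dynamics for $H$ are \cite{FS,YATZ}
\begin{equation}\label{eq:Iu}
I_u(\nu)=\frac\gamma4\int|\nabla_r\upsilon|^2d\nu+\frac1{4\gamma}\int|\nabla_r\Psi|^2d\nu,\qquad I_{e2o}(\nu)=\frac14\int|\nabla\upsilon|^2d\nu,
\end{equation}
where $-\Delta_r\Psi+(r-\nabla_r\upsilon)\cdot\nabla_r\Psi=r\cdot\nabla_\theta\upsilon-\nabla U\cdot\nabla_r\upsilon$. It is shown in \cite{YATZ} that $I_u\ge I_{e2o}$ when $\gamma\ge1$ and $\upsilon$ depends only on $r$. The restriction on $\upsilon$ cannot be removed.

\begin{proposition}\label{prop:pointwise}
For every $\gamma>0$ and $U\in\mathcal U_d$ there is $\nu$ with $I_u(\nu)<I_{e2o}(\nu)$.
\end{proposition}

\begin{proof}
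See Appendix~\ref{pf:pointwise}.
\end{proof}

Inequality \eqref{eq:cI} gives a comparison that does involve all measures. The overdamped rate function is a quarter of the relative Fisher information. By the log-Sobolev and Talagrand inequalities it satisfies \eqref{eq:cI} with $c=m^2/4$, and translates of $\mathcal N(0,I_d/m)$ give equality. With the customary clocks for the two dynamics, Theorem~\ref{thm:UD} shows that momentum multiplies the worst-case value of $\cI$ by exactly $4c_u(\gamma)/m^2$. This factor is at most $1/\gamma$, so there is no gain when $\gamma\ge1$. At $\gamma_*$ it equals $4/(3\sqrt{3m})$, which is large for small $m$.

Next we compare the high-order and underdamped dynamics, which have the same speed.

\begin{proposition}\label{prop:HO}
\begin{itemize}
\item[(i)] With $\alpha=2\sqrt m$ and $\gamma=\sqrt{2m}$, the dynamics \eqref{eq:HO} has all three exponents at least $m^{3/2}/4>c_*$ for every quadratic $U\in\mathcal U_d$.
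\item[(ii)] If the velocity of a coordinatewise sampler $A$ has zero quadratic variation, then $\underline c(A)=0$. This applies to \eqref{eq:HO} for all $\alpha,\gamma>0$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{pf:HO}.
\end{proof}

Over Gaussian targets, the third-order dynamics thus beats the best underdamped dynamics by a factor of at least $3\sqrt3/4\approx1.3$. By (ii), this tuning gives no uniform guarantee over non-Gaussian targets. By Theorem~\ref{thm:hard}(i), retuning for each target cannot restore a uniform advantage.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}\label{sec:conclude}

At a given speed, one momentum variable with friction $2\sqrt{m/3}$ achieves all the worst-case acceleration available to constant-coefficient Langevin dynamics, including the constant. This friction is smaller than the critical damping $2\sqrt m$ by a factor $\sqrt3$.

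The results concern continuous time and do not rank discretizations, where higher order can help by making paths smoother. They do not cover state-dependent coefficients, or dynamics with noise in the position, which have no finite speed. The bad events we construct are large excursions, so Theorem~\ref{thm:hard} says nothing about asymptotic variances. Finally, the dimension and condition number in Theorem~\ref{thm:hard} come from a compactness argument. The exact minimax exponent at a given finite condition number remains to be found.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations}\label{app:not}

We write $\nu(F)=\int F\,d\nu$, $\KL$ for relative entropy, and $\mathcal P_2$ for the probability measures with finite second moment. The total variation distance is the supremum over events. $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

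We use the following standard facts.
\begin{itemize}
\item[(F1)] \cite{Vil} If $\nabla^2U\succeq mI$, then $\frac m2\W^2(\rho,\mu)\le\KL(\rho|\mu)\le\frac1{2m}\int|\nabla\log\frac{d\rho}{d\mu}|^2d\rho$.
\item[(F2)] \cite{Vil} Between $\rho,\mu\in\mathcal P_2$ with positive densities, the optimal map $\mathsf T$ is the gradient of a convex function. Its distributional derivative is a positive semidefinite matrix-valued measure, whose absolutely continuous part $\nabla\mathsf T$ satisfies $\rho=\mu(\mathsf T)\det\nabla\mathsf T$ a.e.
\item[(F3)] \cite{Tal} A Gaussian measure $P$ on a separable Hilbert space whose covariance has operator norm at most $K$ satisfies $\W^2(Q,P)\le2K\KL(Q|P)$.
\item[(F4)] \cite[Chapters 2, 3]{Duren} On the half-plane $\re s>0$, the Smirnov class $N^+$ is an algebra. It contains the bounded analytic functions and the analytic functions with positive real part. A function in $N^+$ with bounded boundary values is bounded.
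\item[(F5)] If $G$ is bounded and analytic on $\re s>0$ and real on $(0,\infty)$, the Schwarz integral formula gives, for $0<s_1<s_2<\infty$,
\[
G(s_1)-G(s_2)=\frac1\pi\int_\R\frac{-\im G(i\omega)}{\omega}\,K_{s_1,s_2}(\omega)\,d\omega,\qquad K_{s_1,s_2}(\omega)=\frac{\omega^2}{s_1^2+\omega^2}-\frac{\omega^2}{s_2^2+\omega^2}.
\]
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical Proofs}\label{app:proofs}

The change of variables $\theta'=\sqrt m\,\theta$, $t'=\sqrt m\,t$ maps the classes $\mathcal U_d$ and $\mathfrak A_d$ onto those for $m=1$, and divides the three exponents by $m^{3/2}$. \emph{From now on $m=1$.}

\subsection{Proof of Theorem~\ref{thm:UD}}\label{pf:UD}

By Lemma~\ref{lem:Tc}, the lower bounds follow once we show, for $c=c_u(\gamma)$, that
\begin{equation}\label{eq:Tc}
\frac1T\log\EE e^{T\pi_T(F)}\le\sup_{\nu\in\mathcal P_2}\big\{\nu(F)-c\,\W^2(\nu,\mu)\big\}\qquad\text{for all }T>0,\ F\in C_b^\infty(\R^d).
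\end{equation}

\emph{Step 1: an identity for the left side.} The generator is $\mathcal L_A+\gamma\mathcal L_S$, where $\mathcal L_A=r\cdot\nabla_\theta-\nabla U\cdot\nabla_r$ and $\mathcal L_S=\Delta_r-r\cdot\nabla_r$. Put
\[
Z=\EE e^{T\pi_T(F)},\qquad \phi^+_t(\z)=\EE_\z\exp\int_0^{T-t}F(\theta_s)\,ds,\qquad \phi^-_t(\theta,r)=\phi^+_{T-t}(\theta,-r).
\]
The noise is additive and the drift has bounded derivatives, so the derivatives of the stochastic flow are bounded on $[0,T]$. Hence $\phi^\pm$ are bounded above and away from zero, with bounded spatial derivatives of all orders. They satisfy $\phi^+_T=\phi^-_0=1$ and
\[
(\partial_t+\mathcal L_A)\phi^\pm=\mp(\gamma\mathcal L_S+F)\phi^\pm .
\]
Let $\nu_t=Z^{-1}\phi_t^+\phi_t^-\bar\mu$ and $w=\gamma\nabla_r\log(\phi^+/\phi^-)$. Integration by parts gives, for smooth $\zeta$ that grow at most polynomially together with their derivatives,
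\begin{equation}\label{eq:weak}
\frac d{dt}\int\zeta\,d\nu_t=\int(\partial_t\zeta+\mathcal L_A\zeta+w\cdot\nabla_r\zeta)\,d\nu_t .
\end{equation}
Taking $\zeta=1$ shows that each $\nu_t$ is a probability measure. Taking $\zeta=\log\phi^\pm$ gives
\[
\frac d{dt}\int\log\phi^\pm d\nu_t=\pm\int\big(\gamma|\nabla_r\log\phi^\pm|^2-F\big)d\nu_t .
\]
Also $\int\log\phi_0^+d\nu_0=\KL(\nu_0|\bar\mu)+\log Z$ and $\int\log\phi_T^-d\nu_T=\KL(\nu_T|\bar\mu)+\log Z$. Integrate the two identities in time and average them. With $\rho_t$ the $\theta$-marginal of $\nu_t$ and $\mathcal I_t=\int|\nabla_r\log(\phi^+\phi^-)|^2d\nu_t$, the parallelogram law yields
\begin{equation}\label{eq:logZ}
\log Z=\int_0^T\Big(\rho_t(F)-\frac\gamma4\mathcal I_t-\frac1{4\gamma}\|w\|^2_{L^2(\nu_t)}\Big)dt-\frac{\KL(\nu_0|\bar\mu)+\KL(\nu_T|\bar\mu)}2 .
\end{equation}

\emph{Step 2: the second variation of $\W^2$.} This step follows \cite{Lu,LL2}. Under $\nu_t$, let $v$ and $\Sigma$ be the conditional mean and covariance of $r$ given $\theta$, and let $\bar w$ be the conditional mean of $w$. These fields are bounded with bounded spatial derivatives, and $\Sigma$ is uniformly positive definite. By \eqref{eq:weak},
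\[
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \mathsf a:=\partial_tv+(v\cdot\nabla)v=-\rho^{-1}\nabla\cdot(\rho\Sigma)-\nabla U+\bar w ,
\]
and $\mathsf a$ grows at most linearly. Write $D_t=\W(\rho_t,\mu)$. Fix $t\in(0,T)$, let $\mathsf T$ be the optimal map from $\rho_t$ to $\mu$, and put $y(\theta)=\theta-\mathsf T(\theta)$. Moving $\theta$ along the flow of $v$ while keeping $\mathsf T(\theta)$ fixed couples $\rho_{t\pm s}$ with $\mu$. A Taylor expansion of the flow in $L^2(\rho_t)$ gives
\begin{equation}\label{eq:second}
\limsup_{s\to0}\frac{D_{t+s}^2+D_{t-s}^2-2D_t^2}{2s^2}\le\int(|v|^2+y\cdot\mathsf a)\,d\rho_t .
\end{equation}

We integrate the term containing $\Sigma$ by parts against a cutoff. The cutoff error vanishes in the limit because $y\in L^2(\rho_t)$, and the singular part of the derivative of $\mathsf T$ has a favorable sign by (F2). Thus
\[
-\int y\cdot\big(\nabla\cdot(\rho_t\Sigma)\big)d\theta\le\int\big(\tr\Sigma-\tr(\Sigma\nabla\mathsf T)\big)d\rho_t
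\le\int\big(\tr\Sigma-d-\log\det\Sigma-\log\det\nabla\mathsf T\big)d\rho_t .
\]
Strong convexity, (F2) and (F1) give
\[
\int\big(y\cdot\nabla U+\log\det\nabla\mathsf T\big)d\rho_t\ge\int\big(U-U(\mathsf T)+\log\det\nabla\mathsf T\big)d\rho_t+\tfrac12D_t^2=\KL(\rho_t|\mu)+\tfrac12D_t^2\ge D_t^2 .
\]
Gaussians maximize entropy for a given covariance. Therefore $|v|^2+\tr\Sigma-d-\log\det\Sigma$ is at most twice the relative entropy of the conditional law of $r$ with respect to $\mathcal N(0,I_d)$. By (F1), its integral is at most $\mathcal I_t$. So the right side of \eqref{eq:second} is at most the continuous function
\[
q(t)=\mathcal I_t-D_t^2+\|w\|_{L^2(\nu_t)}D_t .
\]

By Schwarz's criterion, $\frac12D_t^2$ minus a second antiderivative of $q$ is concave. The flow coupling also bounds the one-sided derivatives of $\frac12D_t^2$ in absolute value by
\[
D_t\|v\|_{L^2(\rho_t)}\le\tfrac12D_t^2+\tfrac12\|v\|_{L^2(\rho_t)}^2\le\KL(\nu_t|\bar\mu),
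\]
where the last step uses the chain rule for entropy and (F1). Hence
\begin{equation}\label{eq:intq}
\int_0^Tq(t)\,dt\ge-\KL(\nu_0|\bar\mu)-\KL(\nu_T|\bar\mu).
\end{equation}

\emph{Step 3: conclusion.} Let $\lambda=\min\{\gamma/4,1/(2\gamma)\}$. Then $\lambda<1/2$, $\lambda-\gamma\lambda^2=c_u(\gamma)$, and
\[
\frac\gamma4\mathcal I_t+\frac1{4\gamma}\|w\|_{L^2(\nu_t)}^2\ge\lambda\mathcal I_t+\lambda\|w\|_{L^2(\nu_t)}D_t-\gamma\lambda^2D_t^2=\lambda q(t)+c_u(\gamma)D_t^2 .
\]
With \eqref{eq:logZ} and \eqref{eq:intq}, this gives $\log Z\le\int_0^T(\rho_t(F)-c_u(\gamma)D_t^2)\,dt$, which proves \eqref{eq:Tc}.

For the target $\mathcal N(0,I_d)$, each coordinate has spectral density $S(\omega)=2\gamma/((1-\omega^2)^2+\gamma^2\omega^2)$, whose maximum is $1/(2c_u(\gamma))$. This Ornstein--Uhlenbeck process is exponentially mixing. Sharpness therefore follows from Lemmas~\ref{lem:mult}(a) and~\ref{lem:exc} below, whose proofs do not use the present theorem. \qed

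\subsection{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}

\subsubsection{Reduction to a control problem}

For $\A\in\mathfrak A_d$ and $t\ge0$, let $R_\A(t)$ be the $\theta\theta$ block of $e^{-t\A}$. It is the autocorrelation of the position for the target $\mathcal N(0,I_d)$.

Call $V:\R^k\to[0,\infty)$ \emph{admissible} if it is convex, has a Lipschitz gradient, and satisfies $V(ax)=a^2V(x)$ for $a\ge0$. Let $\widetilde V$ be its convolution with a smooth probability density supported in the unit ball. Then $\widetilde V\ge0$ is convex, its derivatives of order at least two are bounded, and $\nabla\widetilde V-\nabla V$ is bounded.

Let $R:[0,\infty)\to\R^{k\times k}$ be $C^1$ with $R(0)=I_k$, and set $R(-t)=R(t)^\top$. Given $T>0$ and a compactly supported finite $\R^k$-valued measure $g$ on $\R$, put $h=R*g$ and define $x$ and $\mathcal E$ by
\begin{equation}\label{eq:Volterra}
x(t)=h(t)+\int_0^tR'(t-s)\nabla V(x(s))\,ds\quad(0\le t\le T),\qquad \mathcal E=\frac12\int h\cdot dg+V(h(0)).
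\end{equation}
Finally let
\begin{equation}\label{eq:Gamma}
\Gamma(R,V)=\inf_{T,g:\ x\not\equiv0}\ \frac{T\,\mathcal E}{\big(\int_0^T|x(t)|\,dt\big)^2}.
\end{equation}

\begin{lemma}\label{lem:exc}
Let $\A\in\mathfrak A_d$, let $V$ be admissible, let $E^\top E=I_k$, and let $U(\theta)=\frac12|\theta|^2+\widetilde V(E^\top\theta)$. Then $\cL$ and $\cW$ are at most $\Gamma(E^\top R_\A E,V)$. So is $\cI$ if the dynamics is exponentially mixing.
\end{lemma}

\begin{proof}
Put $R=E^\top R_\A E$ and $y_t=E^\top\theta_t$. By variation of constants,
\begin{equation}\label{eq:Duhamel}
y_t=X_t+\int_0^tR'(t-s)\nabla\widetilde V(y_s)\,ds,
\end{equation}
where $X_t$ is the same projection of the solution with $\widetilde V=0$ and the same initial point and noise. If $\z_0$ is standard Gaussian, then $X$ is a stationary Gaussian process with autocorrelation $R$, and we extend it to all real times. Starting from $\bar\mu$ instead multiplies the law by $e^{-\widetilde V(X_0)}/\EE e^{-\widetilde V(X_0)}\ge e^{-\widetilde V(X_0)}$.

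Fix $T,g$ with $x\not\equiv0$, and fix $K$ such that $\sup_{[0,T]}|X|\le K$ has Gaussian probability at least $1/2$. By the Cameron--Martin formula, symmetry and Jensen's inequality, the event $\sup_{[0,T]}|X-ah|\le K$ has Gaussian probability at least $\frac12\exp(-\frac{a^2}2\int h\cdot dg)$. On this event $\widetilde V(X_0)\le a^2V(h(0))+O(a)$ as $a\to\infty$. By homogeneity, $ax$ solves \eqref{eq:Volterra} with $ah$ in place of $h$. Gronwall's lemma then gives a constant $K'$, independent of $a$, such that
\begin{equation}\label{eq:Ba}
B_a=\Big\{\sup_{t\le T}|y_t-ax(t)|\le K'\Big\}\qquad\text{satisfies}\qquad\PP(B_a)\ge e^{-a^2\mathcal E-O(a)} .
\end{equation}

\emph{The exponent $\cL$.} For $f(\theta)=|\theta|$ we have $\pi_T(f)-\mu(f)\ge\frac aT\int_0^T|x|-O(1)$ on $B_a$. Letting $a\to\infty$ gives $\cL\le T\mathcal E/(\int_0^T|x|)^2$.

\emph{The exponent $\cW$.} Put $\ell^2=\int_0^T|x|^2$. By Cauchy--Schwarz, it suffices to bound the two remaining exponents by $\mathcal E/\ell^2$. The function $f_a(\theta)=(|E^\top\theta|-\sqrt a)_+$ is $1$-Lipschitz, and $\mu$ has Gaussian tails. Hence, for every $\nu\in\mathcal P_2$,
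\begin{equation}\label{eq:fa}
\W(\nu,\mu)\ge\nu(f_a^2)^{1/2}-\mu(f_a^2)^{1/2},\qquad\mu(f_a^2)\to0 .
\end{equation}
On $B_a$ we have $\int_0^Tf_a^2(\theta_t)\,dt\ge(1-o(1))a^2\ell^2$. Given $\eps'>\eps$, take $a=\eps'\sqrt t/\ell$. For large $t$, the event $B_a$ implies $\W(\pi_t,\mu)\ge\eps$. Thus $\liminf_t\frac1t\log\PP(\W(\pi_t,\mu)\ge\eps)\ge-\eps'^2\mathcal E/\ell^2$, and we let $\eps'\downarrow\eps$.

\emph{The exponent $\cI$.} We repeat the excursion periodically. Let $B$ be $B_a$ intersected with the event that $\z_T$ lies in a compact set, so large that $q:=\PP(B)\ge\PP(B_a)/2$. By mixing and \eqref{eq:Ba}, there is $N>T$ with $N=O(a^2)$ and $\beta(N-T)\le q^2/16$. By Markov's inequality,
\[
B'=B\cap\big\{\|P_{N-T}(\z_T,\cdot)-\bar\mu\|_{\rm TV}\le q/4\big\}
\]
has probability at least $3q/4$. Let $B'_j$ be $B'$ shifted by time $jN$. On $B'_{j-1}$, the conditional probability $q_j$ of $B_j'$ given the past up to time $(j-1)N+T$ is at least $q/2$. Put $q_0=\PP(B')$, and let $\mathbb Q_n$ be the probability measure with density $\prod_{j=0}^n\mathbf 1_{B'_j}/q_j\le(2/q)^{n+1}$.

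Under $\mathbb Q_n$ and given the past, the path on $[(j-1)N+T,jN+T]$ has density at most $2/q$ with respect to the dynamics started in a fixed compact set. So the measures $\nu_n=\EE_{\mathbb Q_n}\pi_{nN}$ have bounded second moments, and a subsequence converges weakly to some $\nu\in\mathcal P_2$. For $F\in C_b$, Jensen's inequality gives $\EE e^{nN\pi_{nN}(F)}\ge(q/2)^{n+1}e^{nN\nu_n(F)}$. Hence
\[
I(\nu)\le N^{-1}\log(2/q)\le N^{-1}\big(a^2\mathcal E+O(a)\big).
\]
Since $f_a$ is bounded along the paths in $B_a$, truncating $f_a^2$ and passing to the limit gives $\nu(f_a^2)\ge(1-o(1))a^2\ell^2/N$. As $N=O(a^2)$, \eqref{eq:fa} yields $\W^2(\nu,\mu)\ge(1-o(1))a^2\ell^2/N$. Divide and let $a\to\infty$.
\end{proof}

We first study scalar autocorrelations. Let $\mathcal R$ be the set of functions $R(t)=\int e^{i\omega t}\sigma(d\omega)$, where $\sigma$ is a symmetric probability measure with $\int\omega^2d\sigma\le1$. For $\A\in\mathfrak A_d$, the function $\bar R=d^{-1}\tr R_\A$ is even and positive definite. Assumption~\ref{ass:speed} gives $2(1-\bar R(t))=d^{-1}\EE|\theta_t-\theta_0|^2\le t^2$ for the Gaussian target, so $\bar R\in\mathcal R$ by Bochner's theorem and Fatou's lemma. For $R\in\mathcal R$ put
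\[
\Gamma_*(R)=\inf\{\Gamma(RI_k,V):k\ge1,\ V\text{ admissible on }\R^k\}.
\]
We will show that $\Gamma_*(R)\le c_*$.

\subsubsection{Construction of convex potentials}

The next lemma builds a potential from a force signal $f$, using one coordinate for each time shift of $f$. A related symmetrization is used for heavy-ball cycles in \cite{GTD}.

\begin{lemma}\label{lem:helix}
Let $R\in\mathcal R$, $c>0$ and $f,g\in C_c^\infty(\R;\R^J)$. Put
\begin{equation}\label{eq:signal}
x(t)=(R*g)(t)+\int_{-\infty}^tR'(t-s)f(s)\,ds,\qquad C(u)=\int f(\tau)\cdot x(\tau+u)\,d\tau .
\end{equation}
Assume that $\frac12\int g\cdot(R*g)<c\|x\|_{L^2}^2$, where the norm may be infinite. Assume also that either $f=0$, or $C(0)>0$ and $\inf_{u\ne0}(C(0)-C(u))/(1\wedge u^2)>0$. Then $\Gamma(RI_k,V)<c$ for some $k$ and some admissible $V$. If $f=0$, one can take $V=0$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be supported in $[-M,M]$. Fix $T$ and work in the Hilbert space $\mathcal H=L^2([-T-M,M];\R^J)$. For $t\in[0,T]$, let $\mathbf x(t),\mathbf f(t)\in\mathcal H$ be the restrictions of $x(t+\cdot)$ and $f(t+\cdot)$. The interval contains the support of $f(t+\cdot)$, so
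\[
\langle\mathbf f(t'),\mathbf x(t)\rangle=C(t-t'),\qquad\langle\mathbf f(t'),\mathbf f(t)\rangle=C_f(t-t'),\qquad C_f(u):=\int f(\tau)\cdot f(\tau+u)\,d\tau .
\]

If $f=0$, let $V=0$. Otherwise, note that $C_f(0)-C_f(u)=O(1\wedge u^2)$. So for small $\eta>0$ the function $C_\eta=C-\eta C_f$ has a positive maximum at $0$. Define on $\mathcal H$
\[
V_0(y)=\frac1{2C_\eta(0)}\max_{t'\in[0,T]}\langle\mathbf f(t'),y\rangle_+^2,\qquad V(y)=\min_{y'}\Big\{V_0(y')+\frac{|y-y'|^2}{2\eta}\Big\}.
\]
At $y=\mathbf x(t)-\eta\mathbf f(t)$ the maximum is attained at $t'=t$, so $\mathbf f(t)$ is a subgradient of $V_0$ there. The Moreau envelope $V$ is nonnegative, convex and homogeneous of degree two, and has a Lipschitz gradient. The subgradient relation says that $\nabla V(\mathbf x(t))=\mathbf f(t)$. By Euler's identity, $V(\mathbf x(0))=C(0)/2$.

Define an $\mathcal H$-valued measure $\mathbf g$ by its components
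\[
\mathbf g_\tau(ds)=\big(g(s+\tau)+\mathbf 1_{s<0}f'(s+\tau)\big)ds-f(\tau)\delta_0(ds),\qquad\tau\in[-T-M,M].
\]
In the formula for $x(t+\tau)$, integrate $\int_{-\infty}^0R'(t-s)f(s+\tau)\,ds$ by parts. This shows that $\mathbf x$ solves \eqref{eq:Volterra} in $\mathcal H$ with $h=R*\mathbf g$. For $\tau<-M$ the component $\mathbf g_\tau$ is a translate of $g$, and the other components do not depend on $T$. Hence $\mathcal E=\frac T2\int g\cdot(R*g)+O(1)$ as $T\to\infty$. Also $|\mathbf x(t)|^2\ge\int_{-N}^N|x|^2$ for $N\le t\le T-N$, so $\liminf_T\frac1T\int_0^T|\mathbf x|\ge\|x\|_{L^2}$. We can therefore fix $T$ for which the ratio in \eqref{eq:Gamma} is less than $c$.

Let $\Pi_k$ be orthogonal projections of rank $k$ that increase to the identity of $\mathcal H$. Restrict $V$ to the range of $\Pi_k$, where it is admissible, and replace $\mathbf g$ by $\Pi_k\mathbf g$. By Gronwall's lemma, the solutions of \eqref{eq:Volterra} converge to $\mathbf x$ uniformly on $[0,T]$. The values of $\mathcal E$ converge too, so the ratio is less than $c$ for large $k$.
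\end{proof}

\subsubsection{A dual inequality}

For $R\in\mathcal R$ and $\re s>0$ define
\begin{equation}\label{eq:chi}
\chi(s)=-\int_0^\infty e^{-st}R'(t)\,dt=\int\frac{\omega^2}{s^2+\omega^2}\,\sigma(d\omega).
\end{equation}
By a \emph{L\'evy exponent} we mean a function
\begin{equation}\label{eq:Levy}
\psi(\omega)=\kappa+\kappa'\omega^2+\int(1-\cos\omega u)\,\mathsf n(du),
\end{equation}
where $\kappa,\kappa'\ge0$ and $\mathsf n$ is a symmetric positive measure on $\R\setminus\{0\}$ that integrates $1\wedge u^2$. We call $\psi$ \emph{finite} if $\kappa'=0$ and $\mathsf n$ has finite mass. In control theory these functions appear as Zames--Falb multipliers \cite{ZF} and their limits, and the separation argument below is in the spirit of \cite{MT}.

\begin{lemma}\label{lem:mult}
Let $R\in\mathcal R$ and $c>0$.
\begin{itemize}
\item[(a)] If $\Gamma(RI_k,0)\ge c$ for all $k$, then $\sigma(d\omega)=S(\omega)\frac{d\omega}{2\pi}$ with $S\le1/(2c)$. Moreover $\chi$ belongs to the Hardy space $H^2$, and $\chi(i\omega)=\xi(\omega)-\frac i2\omega S(\omega)$ with $\xi$ real and even.
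\item[(b)] If $\Gamma_*(R)\ge c$, there is a L\'evy exponent $\psi$ with $\kappa>0$ such that
\begin{equation}\label{eq:dual}
N_\psi(\omega):=2\psi\xi+\tfrac12S\,(\omega^2-\psi^2)\ \ge\ 4c\,|\chi(i\omega)|^2\qquad\text{for a.e. }\omega .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:helix} with $f=0$ gives $2c\|R*g\|^2_{L^2}\le\int g\,(R*g)$ for all $g\in C_c^\infty(\R)$. The Fourier transform of $R*g$ is $2\pi\hat g\sigma$. So $\sigma$ has a density $S/(2\pi)$, and $2c\int S^2|\hat g|^2\le\int S|\hat g|^2$. By Fatou's lemma this extends to real Schwartz functions $g$, and hence $2cS^2\le S$ a.e. It follows that $\widehat{R'}=i\omega S$ is in $L^2$, so $\chi\in H^2$. The formula for $\im\chi(i\omega)$ holds because $R'$ is odd.

(b) Take real even $f,g_0\in C_c^\infty(\R)$, put $g=g_0-f'/2$, and define $x$ and $C$ by \eqref{eq:signal}. Then
\[
\hat x=S\hat g-\chi\hat f=S\hat g_0-\xi\hat f
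\]
is real and even, so $C$ is even. We attach to the pair $(f,g_0)$ a number and a function:
\begin{align*}
e&=c\|x\|_{L^2}^2-\frac12\int g\,(R*g)=\frac1{2\pi}\int\Big[c\hat x^2-\frac S2\Big(\hat g_0^2+\frac{\omega^2}4\hat f^2\Big)\Big]d\omega,\\
\Delta(u)&=\frac{C(0)-C(u)}{1\wedge u^2}=\frac1{2\pi}\int j(u,\omega)\hat f\hat x\,d\omega,\qquad j(u,\omega)=\frac{1-\cos\omega u}{1\wedge u^2}.
\end{align*}
Set $j(0,\omega)=\omega^2/2$ and $j(\infty,\omega)=1$. By dominated convergence and the Riemann--Lebesgue lemma, $\Delta$ is continuous on the compact interval $[0,\infty]$, and $\Delta(\infty)=C(0)$.

The finite sums of the pairs $(e,\Delta)$ form a convex cone in $\R\times C([0,\infty])$. A sum of $J$ pairs comes from an $\R^J$-valued signal. By Lemma~\ref{lem:helix}, the cone is therefore disjoint from the open convex cone $\{e>0,\ \min\Delta>0\}$. The Hahn--Banach and Riesz theorems give $\lambda\ge0$ and a finite positive measure $\zeta$ on $[0,\infty]$, not both zero, with $\lambda e+\int\Delta\,d\zeta\le0$ for every pair. The function $\psi(\omega)=2\int j(u,\omega)\,\zeta(du)$ is a L\'evy exponent.

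Take $(f,g_0)=(y_1\phi,y_2\phi)$ with $y_1,y_2\in\R$ and $\phi$ even. The inequality becomes $\int Q\hat\phi^2d\omega\le0$, where
\[
Q=\lambda\Big[cy_3^2-\frac S2\Big(y_2^2+\frac{\omega^2}4y_1^2\Big)\Big]+\frac\psi2\,y_1y_3,\qquad y_3=Sy_2-\xi y_1 .
\]
The function $Q$ is even in $\omega$, and $Q/(1+\omega^2)^2$ is integrable. The inequality thus extends to even Schwartz functions $\phi$, and $Q\le0$ a.e. Using rational $y_1,y_2$ and continuity, we find that for a.e.\ $\omega$ we have $Q\le0$ for all $y_1,y_2$.

If $\lambda=0$, this forces $\psi S=0$ a.e. But then $\zeta\ne0$, so $\psi>0$ a.e.\ and $S=0$, which is impossible. We may therefore take $\lambda=1$. Choose
\[
y_1=\tfrac12\psi S-\xi,\qquad y_2=\tfrac14\omega^2S+\tfrac12\psi\xi .
\]
Then $y_3=|\chi|^2$ and $y_2^2+\frac14\omega^2y_1^2=\frac14(\omega^2+\psi^2)|\chi|^2$, so $Q=|\chi|^2(c|\chi|^2-\frac14N_\psi)$. A nonzero $H^2$ function is nonzero a.e.\ on the boundary, so \eqref{eq:dual} follows.

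Finally, \eqref{eq:dual} implies $4c|\chi(i\omega)|\le2\psi(\omega)+|\omega|$. If $\kappa=0$, the boundary values of $\chi$ would tend to $0$ at the origin, and so would their Poisson integral $\chi(s)$ as $s\downarrow0$. But $\chi(0+)=1$ by \eqref{eq:chi}. Hence $\kappa>0$.
\end{proof}

\subsubsection{The sharp bound}

Let $\psi$ be a finite L\'evy exponent with $\kappa>0$. Lemma~\ref{lem:WH} provides a function $p$, a bounded analytic function $B$ on $\re s>0$ and a number $b>0$ such that
\begin{gather}
B(i\omega)=(\psi-i\omega)|\hat p|^2,\qquad B(0)=b,\qquad\lim_{s\to+\infty}sB(s)=1,\label{eq:B}\\
|\hat p|^2\le\frac4{\psi^2+\omega^2},\qquad\frac1\pi\int|\hat p|^4d\omega\ge\frac{b^3}2 .\label{eq:King}
\end{gather}

\begin{lemma}\label{lem:sum}
Let $R$ satisfy the conclusion of Lemma~\ref{lem:mult}(a). Let $\psi$ be finite with $\kappa>0$, and suppose that $N_\psi\ge4\vartheta|\chi|^2$ a.e.\ for a measurable function $\vartheta\ge0$. Then $G=B^2/\chi$ has limits $G(0)=b^2$ and $G(\infty)\in[1,\infty)$ along the positive axis, and
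\begin{equation}\label{eq:sum}
G(s_1)-G(s_2)\ge\frac4\pi\int\vartheta\,|\hat p|^4K_{s_1,s_2}\,d\omega\qquad(0\le s_1<s_2\le\infty).
\end{equation}
In particular, $\frac4\pi\int\vartheta|\hat p|^4d\omega\le b^2-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, $\chi(0+)=1$ and $s^2\chi(s)\to\int\omega^2d\sigma\in(0,1]$ as $s\to\infty$. Together with \eqref{eq:B}, this gives the two limits.

For $\eps>0$ let $G_\eps=B^2/(\chi+\eps)$. By \eqref{eq:chi}, $s(\chi(s)+\eps)$ has positive real part, and so does its reciprocal. Hence $G_\eps=B^2\cdot s\cdot[s(\chi+\eps)]^{-1}$ lies in $N^+$ by (F4). On the imaginary axis, $N_\psi\ge0$ gives
\[
2\psi\eps\le2\psi(\xi+\eps)+\tfrac12\omega^2S\le(2\psi+|\omega|)\,|\chi+\eps| .
\]
Also $\psi\ge\kappa$ and $|B(i\omega)|^2\le16/(\kappa^2+\omega^2)$. So $G_\eps$ has bounded boundary values, and it is bounded by (F4).

Since $B^2=|\hat p|^4(\psi^2-\omega^2-2i\omega\psi)$ and $\overline{\chi+\eps}=\xi+\eps+\frac i2\omega S$ on the axis,
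\[
\frac{-\im G_\eps(i\omega)}\omega=|\hat p|^4\,\frac{N_\psi+2\eps\psi}{|\chi+\eps|^2}\ge4\vartheta|\hat p|^4\frac{|\chi|^2}{|\chi+\eps|^2}.
\]
Insert this in (F5) and let $\eps\downarrow0$, using Fatou's lemma and the fact that $\chi\ne0$ a.e. This proves \eqref{eq:sum} for $0<s_1<s_2<\infty$. The endpoint cases follow by monotone convergence, and $K_{0,\infty}=1$.
\end{proof}

\begin{lemma}\label{lem:sharp}
$\Gamma_*(R)\le c_*=3^{-3/2}$ for every $R\in\mathcal R$.
\end{lemma}

\begin{proof}
Let $c>0$ satisfy $c\le\Gamma_*(R)$, and take $\psi$ from Lemma~\ref{lem:mult}(b). In \eqref{eq:Levy}, replace $\omega^2$ by $2n^2(1-\cos(\omega/n))$ and restrict $\mathsf n$ to $|u|\ge1/n$. This gives finite exponents $\psi_n$ with $\kappa\le\psi_n\le\psi$ and $\psi_n\to\psi$ pointwise. At each $\omega$, the quantity $N_\psi$ is concave in the value $\psi(\omega)$ and is nonnegative when that value is $0$. Hence $N_{\psi_n}\ge(\psi_n/\psi)N_\psi$, and Lemma~\ref{lem:sum} applies to $\psi_n$ with $\vartheta=c\psi_n/\psi$.

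Let $p_n,b_n$ correspond to $\psi_n$. Lemma~\ref{lem:sum} and \eqref{eq:King} give $b_n\ge1$ and
\[
2c\,b_n^3\le\frac{4c}\pi\int|\hat p_n|^4d\omega\le b_n^2-1+\frac{4c}\pi\int\Big(1-\frac{\psi_n}\psi\Big)\frac{16\,d\omega}{(\kappa^2+\omega^2)^2}.
\]
The last integral tends to zero by dominated convergence. Therefore
\[
c\le\max_{b\ge1}\frac{b^2-1}{2b^3}=3^{-3/2},
\]
where the maximum is attained only at $b=\sqrt3$.
\end{proof}

\subsubsection{Completion of the proof}

Give the matrix functions $R$ the topology of convergence of $R'$ in $L^2_{\rm loc}[0,\infty)$. For fixed $V,T,g$, the quantities $h$, $\mathcal E$ and $x$ in \eqref{eq:Volterra} depend continuously on $R$, by Cauchy--Schwarz and Gronwall's lemma. So the set $\{R:\Gamma(R,V)<c_*+\delta\}$ is open. The set $\mathcal R$ is compact in this topology, because its spectral measures form a weakly compact set and $|R''|\le1$.

By Lemma~\ref{lem:sharp} and compactness, there are finitely many admissible functions $V_j$ on $\R^{k_j}$ such that each $R\in\mathcal R$ satisfies $\Gamma(RI_{k_j},V_j)<c_*+\delta$ for some $j$. Put $k=\sum_jk_j$ and $V(x_1,x_2,\dots)=\sum_jV_j(x_j)$. If $R$ is scalar and $g$ takes values in one block, then $x$ stays in that block. Hence
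\begin{equation}\label{eq:uniform}
\Gamma(RI_k,V)<c_*+\delta\qquad\text{for all }R\in\mathcal R .
\end{equation}
A coordinatewise sampler has $R_{A\otimes I_k}=R_AI_k$ with $R_A\in\mathcal R$. So Lemma~\ref{lem:exc} proves (i).

By \eqref{eq:uniform}, openness and compactness, there are $T_0,\eta>0$ with the following property. If a $k\times k$ function $\widetilde R$ satisfies $\int_0^{T_0}\|\widetilde R'-R'I_k\|^2dt<\eta$ for some $R\in\mathcal R$, then $\Gamma(\widetilde R,V)<c_*+\delta$.

Let $d\ge\max(k,2)$, and let $E=(e_1,\dots,e_k)$ be a uniformly random orthonormal frame in $\R^d$. For a $d\times d$ matrix $M$, we have $\EE e_1^\top Me_1=d^{-1}\tr M$ and
\[
\operatorname{Var}(e_1^\top Me_1)\le\frac{2\|M\|^2}{d(d+2)},\qquad\EE(e_1^\top Me_2)^2\le\frac{\|M\|^2}{d(d-1)} .
\]
Let $\A\in\mathfrak A_d$. The matrix $e^{-t\A}$ is a contraction, and the $\theta$-rows of $\A$ are those of $\Q$. Assumption~\ref{ass:speed} thus gives $\|R_\A'(t)\|^2\le d$. With $\bar R=d^{-1}\tr R_\A\in\mathcal R$, we obtain
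\[
\EE\int_0^{T_0}\|E^\top R_\A'E-\bar R'I_k\|^2dt\le\frac{2k^2T_0}d .
\]
If $d>2k^2T_0/\eta$, some $E$ makes the integral less than $\eta$. Lemma~\ref{lem:exc} then proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{pf:unique}

Let $R=R_A$. Lemma~\ref{lem:exc} gives $\Gamma_*(R)\ge\underline c(A)\ge c_*$, so \eqref{eq:dual} holds with $c=c_*$ for some $\psi$ with $\kappa>0$.

We first show that $\psi$ is finite. Write $A=D+Q$, let $e$ be the unit vector of the position coordinate, and put $\mathsf q=Qe$. Since $De=0$,
\[
\chi(s)=e^\top A(s+A)^{-1}e=\frac{|\mathsf q|^2}{s^2}-\frac{\mathsf q^\top D\mathsf q}{s^3}+O(|s|^{-4}),
\]
and $|\mathsf q|^2=\int\omega^2d\sigma>0$. Thus $\omega^2\xi\to-|\mathsf q|^2$ and $\omega^4S\to2\mathsf q^\top D\mathsf q$ as $|\omega|\to\infty$. By \eqref{eq:dual}, $2\psi\xi+\frac12\omega^2S\ge0$, so
\begin{equation}\label{eq:psibound}
\limsup_{|\omega|\to\infty}\psi(\omega)\le\frac{\mathsf q^\top D\mathsf q}{2|\mathsf q|^2}.
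\end{equation}
Hence $\psi$ is bounded and $\kappa'=0$. Averaging \eqref{eq:Levy} over $\omega\in[0,\Omega]$ and applying Fatou's lemma as $\Omega\to\infty$ shows that $\mathsf n$ has finite mass.

Lemma~\ref{lem:sum} now applies to $\psi$ itself with $\vartheta=c_*$, and
\[
2c_*b^3\le\frac{4c_*}\pi\int|\hat p|^4d\omega\le G(0)-G(\infty)\le b^2-1\le2c_*b^3 .
\]
All these inequalities are therefore equalities. The last gives $b=\sqrt3$, and the third gives $G(\infty)=1$. By Lemma~\ref{lem:WH}, the first gives $p(t)=e^{-s_0t}$ and $B(s)=1/(s+s_0)$, with $s_0=1/\sqrt3$. The second is the sum of \eqref{eq:sum} on $(0,s)$ and on $(s,\infty)$, so both of those are equalities. Thus, for $s>0$,
\[
G(s)=1+\frac{4c_*}\pi\int\frac{\omega^2\,d\omega}{(s_0^2+\omega^2)^2(s^2+\omega^2)}=1+\frac{2c_*}{s_0(s+s_0)^2}=\frac{s^2+2s_0s+1}{(s+s_0)^2}.
\]
It follows that $\chi(s)=1/(s^2+\gamma_*s+1)$, so $R$ is the autocorrelation of \eqref{eq:UD} with friction $\gamma_*$.

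Finally, for any $U\in\mathcal U_d$, apply \eqref{eq:Duhamel} and the reweighting that follows it with $E=I_d$ and with $U-\frac12|\cdot|^2$ in place of $\widetilde V$. They show that the law of the position process depends on the sampler only through $R$. \qed

\subsection{Proof of Proposition~\ref{prop:pointwise}}\label{pf:pointwise}

If $\gamma>1$, let $\upsilon$ be a nonzero function in $C_c^\infty(\R^d)$ of $\theta$ alone, plus a normalizing constant. Then $\Psi=r\cdot\nabla\upsilon$ solves the equation in \eqref{eq:Iu}, and $I_u=I_{e2o}/\gamma<I_{e2o}$.

If $\gamma\le1$, let $\upsilon$ be a nonconstant smooth function of $H$ that is constant for large $H$. Then $\Psi=0$ and $\nabla_\theta\upsilon\not\equiv0$. Hence $I_u=\frac\gamma4\int|\nabla_r\upsilon|^2d\nu<I_{e2o}$. \qed

\subsection{Proof of Proposition~\ref{prop:HO}}\label{pf:HO}

(i) In an eigenbasis of $\nabla^2U$, the coordinates of $\theta_t$ are independent stationary Gaussian processes. For an eigenvalue $\lambda\ge1$, and with $\alpha=\gamma^2=2$, the spectral density is
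\[
S_\lambda(\omega)=\frac{2\alpha\gamma^2}{|(\lambda-\omega^2)(\alpha+i\omega)+i\gamma^2\omega|^2}=\frac8{4y^2+\omega^2(y+2)^2},\qquad y=\lambda-\omega^2 .
\]
If $y\ge1$, the denominator is at least $4$. If $y<1$, then $\omega^2\ge1-y$, and the denominator is at least $4+y^2(1-y)\ge4$. Thus $S_\lambda\le2$.

So the law $P$ of the position path in $L^2([0,T];\R^d)$ has covariance of norm at most $2$. By (F3), every path law $Q$ satisfies
\[
\KL(Q|P)\ge\tfrac14\W^2(Q,P)\ge\tfrac T4\W^2(\EE_Q\pi_T,\mu).
\]
The Gibbs variational formula gives \eqref{eq:Tc} with $c=1/4$, and Lemma~\ref{lem:Tc} applies.

(ii) In the notation of Appendix~\ref{pf:unique}, each coordinate of the velocity has quadratic variation $2t\,\mathsf q^\top D\mathsf q$, so $\mathsf q^\top D\mathsf q=0$. Suppose that $\underline c(A)>0$. Lemmas~\ref{lem:exc} and~\ref{lem:mult} then give \eqref{eq:dual} for some $c>0$ and some $\psi\ge\kappa>0$. The derivation of \eqref{eq:psibound} did not use the value of $c$, and it now gives $\psi\to0$ at infinity. This is a contradiction. \qed

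%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Technical Lemmas}\label{app:lemmas}

The first lemma solves a Wiener--Hopf equation. The supermultiplicativity in its proof is Kingman's inequality for $p$-functions \cite{King}, which we verify directly.

\begin{lemma}\label{lem:WH}
Let $\psi$ be a finite L\'evy exponent with $\kappa>0$. There are $p\in L^1(\R)\cap L^\infty(\R)$ supported in $[0,\infty)$, a number $b>0$, and a Laplace transform $B$ of a real integrable function, such that \eqref{eq:B} and \eqref{eq:King} hold. If the second inequality in \eqref{eq:King} is an equality, then $p(t)=e^{-t/b}$ for $t\ge0$ and $B(s)=1/(s+1/b)$.
\end{lemma}

\begin{proof}
Write $\psi=\Lambda-\hat{\mathsf n}$, where $\Lambda=\kappa+\mathsf n(\R)$. Functions on $[0,\infty)$ are extended by zero. The operator
\[
\mathcal T\phi(t)=\int_0^te^{-\Lambda(t-u)}(\mathsf n*\phi)(u)\,du,\qquad t\ge0,
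\]
preserves positivity and has norm at most $\mathsf n(\R)/\Lambda<1$ on both $L^1$ and $L^\infty$. Let $p=\sum_{j\ge0}\mathcal T^je^{-\Lambda\,\cdot}$. Then $p$ is positive and Lipschitz on $[0,\infty)$, and
\begin{equation}\label{eq:WH}
p(0)=1,\qquad p'+\Lambda p-\mathsf n*p=0\quad\text{a.e. on }(0,\infty).
\end{equation}
On the whole line, $p'+\Lambda p-\mathsf n*p=\delta_0-\ell$ in the sense of distributions, with $\ell=(\mathsf n*p)\mathbf 1_{t<0}\ge0$. Integration gives $\int\ell=1-\kappa\int p\le1$. So $|(\psi+i\omega)\hat p|\le2$, which is the first inequality in \eqref{eq:King}.

For $u\ge0$, the function $p_u(t)=p(u+t)\mathbf 1_{t\ge0}$ satisfies $p_u\ge p(u)e^{-\Lambda\,\cdot}+\mathcal Tp_u$ on $[0,\infty)$, by \eqref{eq:WH} and positivity. Iteration gives
\begin{equation}\label{eq:super}
p(u+t)\ge p(u)p(t),\qquad u,t\ge0 .
\end{equation}

Let $\varrho(t)=\int p(u)p(u+t)\,du$ and $b=2\varrho(0)=2\|p\|_{L^2}^2$. The function $\varrho$ is even, and $\hat\varrho=|\hat p|^2$. For $t>0$, its derivative $\varrho'(t)=\int_0^\infty p(u)p'(u+t)\,du$ is continuous, bounded and integrable, and $\varrho'(0+)=-1/2$. By \eqref{eq:WH}, $\Lambda\varrho-\mathsf n*\varrho=-\varrho'$ on $(0,\infty)$. The left side is even and $\varrho'$ is odd, so
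\[
\Lambda\varrho-\mathsf n*\varrho-\varrho'=-2\varrho'\,\mathbf 1_{t>0}\qquad\text{a.e. on }\R .
\]
Hence $B(s)=-2\int_0^\infty e^{-st}\varrho'(t)\,dt$ satisfies \eqref{eq:B}.

By \eqref{eq:super}, $\varrho(t)\ge\varrho(0)p(t)$ for $t\ge0$. Plancherel's theorem then gives
\[
\frac1\pi\int|\hat p|^4d\omega=4\int_0^\infty\varrho^2\,dt\ge4\varrho(0)^3=\frac{b^3}2 .
\]
Since $p$ is positive and continuous on $[0,\infty)$, equality here forces equality in \eqref{eq:super} for all $u,t\ge0$. Then $p(t)=e^{-s_0t}$ for some $s_0>0$, so $b=1/s_0$ and $B(s)=1/(s+s_0)$.
\end{proof}

The second lemma is a standard duality argument, included for completeness.

\begin{lemma}\label{lem:Tc}
If \eqref{eq:Tc} holds with a constant $c>0$, then \eqref{eq:cW}, \eqref{eq:cL} and \eqref{eq:cI} hold with the same $c$ and with $C=1$.
\end{lemma}

\begin{proof}
Let $f\in C_b^\infty$ be $1$-Lipschitz and let $\lambda>0$. Since $\nu(f)\le\mu(f)+\W(\nu,\mu)$, \eqref{eq:Tc} gives $\frac1t\log\EE e^{t\lambda\pi_t(f)}\le\lambda\mu(f)+\lambda^2/(4c)$. By truncation, mollification and Fatou's lemma, this holds for all $1$-Lipschitz $f$. Chernoff's bound with $\lambda=2c\eps$ gives \eqref{eq:cL}.

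Approximation from below and Fatou's lemma extend \eqref{eq:Tc} to all continuous $F$ that are bounded below. If $F,F'\in C_b$ satisfy $F(x)-F'(y)\le c|x-y|^2$, the right side of \eqref{eq:Tc} is at most $\mu(F')$. So $I(\nu)\ge\nu(F)-\mu(F')$, and Kantorovich duality gives \eqref{eq:cI}.

For \eqref{eq:cW}, put $M=2\mu(|\cdot|^2)+2\eps^2$. The choice $F=\frac c2|\cdot|^2$ in \eqref{eq:Tc} gives $\PP(\pi_t(|\cdot|^2)>M)\le e^{-ct\eps^2}$. Fix $\delta\in(0,\eps)$, and a finitely supported $\mu'=\sum_iw_i\delta_{y_i}$ with $w_i>0$ and $\W(\mu,\mu')\le\delta$. By duality, $\W^2(\nu,\mu')=\sup_v\nu(F_v)$, where
\[
F_v(x)=\min_i\big(|x-y_i|^2-v_i\big)+\sum_iw_iv_i
\]
and $v$ ranges over vectors with $\max_iv_i=0$. If $\nu(|\cdot|^2)\le M$ and $\nu(F_v)\ge0$, then $\sum_iw_i|v_i|\le2M+2\max_i|y_i|^2$. Also $\|F_v-F_{v'}\|_\infty\le2\max_i|v_i-v_i'|$. So there is a finite set $\mathcal V$ such that
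\[
\W(\nu,\mu)\ge\eps\ \text{ and }\ \nu(|\cdot|^2)\le M\quad\Longrightarrow\quad\max_{v\in\mathcal V}\nu(F_v)\ge(\eps-\delta)^2-\delta .
\]
On the other hand, $\nu(F_v)\le(1+\delta)(\W^2(\nu,\mu)+\delta)$ for all $\nu$ and $v$. Apply \eqref{eq:Tc} to $cF_v/(1+\delta)$, and use Chernoff's bound and a union bound:
\[
\PP\big(\W(\pi_t,\mu)\ge\eps\big)\le e^{-ct\eps^2}+|\mathcal V|\exp\Big(-ct\Big[\frac{(\eps-\delta)^2-\delta}{1+\delta}-\delta\Big]\Big).
\]
Letting $t\to\infty$ and then $\delta\to0$ proves \eqref{eq:cW}.
\end{proof}

\end{document}
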